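# Which Discounts Work in Counterfactual Regret Minimization? Tight Rates for All $\alpha,\beta,\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted CFR (DCFR) is a leading solver for zero-sum imperfect-information games. Its exponents $\alpha,\beta,\gamma$ discount positive regrets, negative regrets and past strategies. Guarantees are known only for restricted ranges of these exponents, and it has been unclear which restrictions are necessary. We determine the worst-case duality gap of alternating DCFR for all $\alpha$, $\beta$ and $\gamma\ge0$. This worst-case gap vanishes exactly when $\alpha>0$ and either $\beta<1$, or $\beta=1$ and $\gamma\le1$, or $\gamma=0$. In these cases it is of order $\min\{1,N\sqrt{n/T^{\min\{\alpha,1\}}}\}$ after $T$ rounds, on games with $N$ information sets and $n$ actions. Our main tool is a game in which self-play generates geometrically growing losses and uses them to imitate an oblivious adversary. It shows that, under every discount schedule, self-play is as hard as an oblivious adversary up to a constant factor.

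## 1 Introduction

Consider a two-player zero-sum extensive-form game with perfect recall and payoffs in $[-1,1]$. In sequence form, the payoff $U(x,y)$ to Player 1 is bilinear. Solving the game means finding strategies with a small duality gap
$$\mathrm{Gap}(x,y)=\max_{x'}U(x',y)-\min_{y'}U(x,y').$$

Counterfactual regret minimization (CFR; Zinkevich et al., 2007) places an online learner at each information set (infoset). In round $t$, the learner plays a distribution $\sigma_t$ and observes a vector $g_t$ of counterfactual utilities. These are the expected payoffs of its actions, weighted by the probability that chance and the opponent lead to the infoset. The discounted update is
$$r_t=g_t-\langle g_t,\sigma_t\rangle\mathbf 1,\qquad Q_t=a_{t-1}Q_{t-1}^+-b_{t-1}Q_{t-1}^-+r_t,\qquad \sigma_{t+1}\propto Q_t^+. \tag{1}$$
Here $Q_0=0$, $q^\pm=\max\{\pm q,0\}$, and $\sigma_{t+1}$ is uniform when $Q_t^+=0$. Algorithm 1 gives the full method with the alternating updates used in practice.

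> **Algorithm 1: CFR with discounting**
>
> **Input:** a schedule $a_t\in(0,1]$, $b_t\in[0,1]$, and weights $w_1,\dots,w_T\ge0$ that sum to $1$.
>
> Let $x_1,y_1$ be uniform at every infoset. For $t=1,\dots,T$:
> 1. Apply (1) at Player 1's infosets with the utilities of $(x_t,y_t)$, obtaining $x_{t+1}$.
> 2. Apply (1) at Player 2's infosets with the utilities of $(x_{t+1},y_t)$, obtaining $y_{t+1}$.
>
> **Output:** $\bar x=\sum_t w_tx_{t+1}$ and $\bar y=\sum_t w_ty_t$.

DCFR (Brown and Sandholm, 2019) is the choice
$$a_t=\frac{t^\alpha}{t^\alpha+1},\qquad b_t=\frac{t^\beta}{t^\beta+1},\qquad w_t\propto t^\gamma .$$
We allow $\alpha\in(-\infty,\infty]$, $\beta\in[-\infty,\infty]$ and $\gamma\in[0,\infty)$. The exponents $\infty$ and $-\infty$ stand for the factors $1$ and $0$. The family contains vanilla CFR $(\infty,\infty,0)$, CFR$^+$ $(\infty,-\infty,1)$, Linear CFR $(1,1,1)$ and the recommended setting $(3/2,0,2)$.

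These four members have $O(T^{-1/2})$ guarantees. So do bounded ranges of time-varying exponents with $\beta\le0$ (Xu et al., 2024), such as $\alpha\in[1,5]$, $\beta\in[-5,0]$ under simultaneous updates (N. Zhang et al., 2026). All of these conditions are sufficient ones, proved by treating the opponent as an adversary. The actual opponent is a copy of the same algorithm, so failure against an adversary would not show that any condition is necessary. To our knowledge, it has remained open which exponents work and what rates they give.

Our approach comes from Q. Nguyen's (2026) analysis of Adam with mismatched momentum factors. That work divides out the discount to obtain a scale-free learner, and controls the mismatch through a monotonicity condition. It then proves tightness with geometrically growing losses, which keep a scale-free learner from settling. We use both ideas. The new difficulty is that we cannot choose the losses, so the game has to produce them.

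**Contributions.** Call $(\alpha,\beta,\gamma)$ *admissible* if $\alpha>0$ and
$$\beta<1,\qquad\text{or}\qquad \beta=1\text{ and }\gamma\le1,\qquad\text{or}\qquad\gamma=0. \tag{2}$$
We prove that DCFR has a vanishing worst-case gap exactly for admissible exponents, and we find its rate.

- In Section 2, Theorem 1 bounds the gap of Algorithm 1 for every schedule. For admissible exponents, Corollary 2 gives $O(N\sqrt{n/T^{\min\{\alpha,1\}}})$.
- In Section 3, Theorem 4 shows that self-play can imitate an oblivious adversary. Corollary 5 concludes that the two are equally hard for every schedule.
- In Section 4, Theorem 6 matches the upper bound in $N$, $n$ and $T$ simultaneously, and rules out $\alpha\le0$. It also covers discounts chosen during the run.
- In Section 5, Theorem 9 shows that (2) is necessary already for $2\times2$ games.

**Notations.** We write $\rho=\min\{\alpha,1\}$ and $\psi_t(q)=a_tq^+-b_tq^-$. The map $\psi_t$ is non-decreasing and $1$-Lipschitz. The memory lengths of a schedule are
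$$H_1=K_1=1,\qquad H_{t+1}=1+a_tH_t,\qquad K_{t+1}=1+b_tK_t.$$
Let $\mathcal E_T(N,n)$ be the supremum of $\mathrm{Gap}(\bar x,\bar y)$ over games with at most $N$ infosets and at most $n$ actions per infoset. The worst-case regret against an oblivious adversary is
$$\mathcal R_T(n)=\sup\ \max_i\sum_{t=1}^Tw_tr_t(i).$$
This supremum is over fixed sequences $g_1,\dots,g_T$ with at most $n$ actions and entries in $[-1,1]$.

### 1.1 Related Works

**Weights and alternation.** Tammelin et al. (2015) and Brown and Sandholm (2019) justify increasing weights when negative regrets are removed or heavily discounted. Our summation by parts extends their arguments. It is folklore that vanilla regret matching has no such guarantee against an adversary. Farina et al. (2019a) noticed that alternation needs a separate proof, and Burch et al. (2019) supplied the improvement argument that we reuse. Lanctot et al. (2009) and Burch (2018) refine the dependence of CFR's regret on the game tree.

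**Slow self-play.** Rates slower than $1/T$ have been observed numerically for CFR$^+$ and its predictive variant (Burch, 2018; Farina et al., 2019b, 2023). Li and Huang (2026) study why alternation helps CFR. A. D. Nguyen et al. (2026) prove that alternating *predictive* regret matching$^+$ can fail to converge. That algorithm lies outside the DCFR family.

**Scale-free learning.** Scale-free regret bounds were developed by Orabona and Pál (2018) and applied to discounted losses by Ahn et al. (2024). Farina et al. (2023) use geometrically scaled losses, chosen by an adversary, to destabilize regret matching$^+$. In our construction such losses arise from self-play.

## 2 Duality Gap Bound of DCFR with Admissible Exponents

### 2.1 A Bound for Arbitrary Schedules

For an infoset $I$, let $\Delta_I\le1$ be half the largest difference between two entries of a utility vector observed at $I$ during the run. Let $\Lambda=\sum_I\Delta_I\le N$, and set $w_{T+1}=0$.

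**Theorem 1.** *For every schedule and all weights, Algorithm 1 satisfies $\mathrm{Gap}(\bar x,\bar y)\le\Lambda\,\mathcal R_T(n)$, and*
$$\mathcal R_T(n)\le2\sqrt n\sum_{t=1}^T(w_t-a_tw_{t+1})^+\sqrt{H_t}+2\sum_{t=1}^T(b_tw_{t+1}-w_t)^+K_t. \tag{3}$$

We first specialize this bound to DCFR.

**Corollary 2.** *For admissible exponents, there is a constant $C_{\beta,\gamma}$ such that*
$$\mathcal E_T(N,n)\le N\left(9(\gamma+1)\sqrt{n/T^\rho}+C_{\beta,\gamma}T^{-\gamma-1}\right).$$

*Proof.* Induction gives $H_t\le t$ and, for finite $\alpha$, also $H_t\le1+t^\alpha$. Hence $H_t\le2t^\rho$. Next, $t^\gamma-a_t(t+1)^\gamma\le t^{\gamma-\rho}$ and $\sum_{t\le T}t^\gamma\ge T^{\gamma+1}/(\gamma+1)$. The first term of (3) is therefore at most
$$\frac{2\sqrt{2n}\,(\gamma+1)}{T^{\gamma+1}}\Big(\sum_{t<T}t^{\gamma-\rho/2}+T^{\gamma+\rho/2}\Big)\le6\sqrt2\,(\gamma+1)\sqrt{n/T^\rho}.$$

A summand of the second term vanishes when $b_t(1+1/t)^\gamma\le1$. This holds for all $t$ in the last two cases of (2). When $\beta<1$, it holds for all $t\ge t_0(\beta,\gamma)$. The finitely many remaining summands are $O(T^{-\gamma-1})$. ∎

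**Remark 3.** Suppose $b_t>0$ and let $B_t=1/(b_1\cdots b_{t-1})$. While a regret stays negative, $B_tQ_t$ accumulates the rescaled regrets $B_tr_t$ without discounting. The second term of (3) vanishes exactly when $w_t/B_t$ is non-increasing. This condition plays the role of the non-increasing learning rate in Q. Nguyen (2026).

### 2.2 Proof of Theorem 1

We record three properties of (1) that are used throughout the paper.

- **(P1)** Play is unchanged if all utilities at an infoset are multiplied by one positive constant, or if each $g_t$ is shifted by a multiple of $\mathbf 1$.
- **(P2)** $Q_t^+=0$ only if $r_1=\dots=r_t=0$.
- **(P3)** If $g_1$ is not constant, an action with the smallest utility in each of rounds $1,\dots,t$ has probability zero in round $t+1$.

Property (P1) is immediate. For (P2), the first nonzero $r_t$ sums to zero, so it has a positive entry. Afterwards $\langle Q_{t-1}^+,r_t\rangle=0$ gives $\langle Q_t,Q_{t-1}^+\rangle=a_{t-1}\|Q_{t-1}^+\|_2^2>0$. For (P3), such an action never has positive regret, and (P2) applies.

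*From the gap to local regrets.* Let $x'$ play $\sigma'(I)$ at $I$, and let $x'[I]$ be the probability that its own actions lead to $I$. Changing $x_t$ into $x'$ one infoset at a time, from the root down, gives the standard decomposition
$$U(x',y_t)-U(x_t,y_t)=\sum_Ix'[I]\,\langle\sigma'(I),r_t^I\rangle. \tag{4}$$
Its analogue for Player 2 expresses $U(x_{t+1},y_t)-U(x_{t+1},y')$.

Since $q\mapsto q^+$ is monotone, $\langle Q_t^+,r_t\rangle\ge a_{t-1}\langle Q_{t-1}^+,r_t\rangle=0$. Together with (P2), this gives $\langle\sigma_{t+1},r_t\rangle\ge0$. Taking $x'=x_{t+1}$ in (4) shows that $U(x_{t+1},y_t)\ge U(x_t,y_t)$. Hence
$$U(x',y_t)-U(x_{t+1},y')\le\big[U(x',y_t)-U(x_t,y_t)\big]+\big[U(x_{t+1},y_t)-U(x_{t+1},y')\big].$$
Sum this with weights $w_t$. By (P1), infoset $I$ contributes at most $\Delta_I\mathcal R_T(n)$, which proves the first claim.

*Bounding a local regret.* Summation by parts gives, coordinatewise,
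$$\sum_tw_tr_t=\sum_t(w_t-a_tw_{t+1})Q_t^++\sum_t(b_tw_{t+1}-w_t)Q_t^-.$$
Since $|r_t(i)|\le2$, we have $Q_t^-(i)\le2K_t$. Also,
$$\|Q_t^+\|_2^2\le\|a_{t-1}Q_{t-1}^++r_t\|_2^2\le a_{t-1}\|Q_{t-1}^+\|_2^2+4n,$$
so $Q_t^+(i)\le2\sqrt{nH_t}$. These two bounds give (3). ∎

## 3 Self-Play Can Imitate an Oblivious Adversary

Let $\mathcal Z$ be a finite one-player decision tree without chance moves. Let $g_1,\dots,g_T$ assign payoffs in $[-1,1]$ to its leaves, and run (1) at each node. We call the sequence *losing* for a schedule if two conditions hold:

- the first-round utility vector is non-constant at every node;
- the learner's expected payoff in the tree is negative in every round.

A round $t\ge3$ is a *change round* if $g_t\ne g_{t-2}$.

**Theorem 4.** *Let $T\ge2$ and $\eta>0$. Suppose $g_1,\dots,g_T$ has $k$ change rounds and is losing for every schedule in a compact set $\mathcal S$. Then there is a game whose infosets are the decision nodes of $\mathcal Z$ and $k+5$ further infosets with at most three actions each, such that*
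$$\mathrm{Gap}(\bar x,\bar y)\ge\frac1{24}\max_{\text{leaf }z}\sum_{t=1}^Tw_tg_t(z)-\eta$$
*for every schedule in $\mathcal S$ and all weights. The further infosets contribute at most $5$ to $\Lambda$.*

A first consequence is a converse to the reduction in Theorem 1.

**Corollary 5.** *For all $T,n\ge2$, every schedule and all weights, there is a game with at most $T+4$ infosets, at most $n+1$ actions per infoset and $\Lambda\le6$, in which $\mathrm{Gap}(\bar x,\bar y)\ge\mathcal R_T(n)/100$.*

*Proof.* Write $\mathcal R=\mathcal R_T(n)$ and take a sequence with regret at least $0.9\mathcal R$. Append an action whose utility is $\xi>0$ below the mean of $g_1$ in round 1, and is $-1$ afterwards. This action never has positive regret.

As $\xi\to0$, the regrets of the original actions converge to their original values. Indeed, while the original regrets are all zero, the new ones are equal and positive, so play among these actions is uniform. From then on the normalizers are positive by (P2), and the update is continuous. For small $\xi$ the regret is therefore at least $0.8\mathcal R$.

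Replace the utilities by $(r_t-\xi\mathbf 1)/3$. By (P1), play is unchanged, and the learner now earns $-\xi/3$ in every round. Apply Theorem 4 to this one-node tree, where $k\le T-2$. The gap is at least $(0.8\mathcal R-\xi)/72-\eta$. Take $\xi$ and $\eta$ small. ∎

### 3.1 Proof of Theorem 4

**Proof Sketch.** Two infosets form an unstable feedback loop, whose output $f_t$ alternates in sign and grows geometrically. Other infosets of Player 1 compare $f_t$ with fixed thresholds. Their stakes are too small to disturb the loop. By scale-freeness they still react at full strength, and they select $g_t$ in round $t$. Player 2 learns on $\mathcal Z$ from these payoffs. Because the sequence is losing, Player 2 does not enter $\mathcal Z$ after round 1, so the large payoffs in $\mathcal Z$ never affect Player 1.

**Setup.** Let $\mu>0$ be small and let $\varepsilon=\mu^{2T+1}$. In this proof, $O(\cdot)$ and $\Theta(\cdot)$ refer to $\mu\to0$, uniformly over $\mathcal S$ and $t\le T$. The symbol $\Theta(\cdot)$ denotes a positive quantity. By compactness, the factors $a_t$ are bounded away from zero.

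Take the threshold $0$, together with the threshold $(-1)^{t-1}\varepsilon\mu^{3-2t}$ for each change round $t$. Sort these as $\tau_1<\dots<\tau_{k+1}$. They cut the real line into cells $1,\dots,k+2$, numbered from the left. Let $c(t)$ be the cell containing $(-1)^{t-1}\varepsilon\mu^{2-2t}$. Rounds in the same cell have the same payoff vector, so we may write $g_t=g^{c(t)}$.

Player 1 has the following infosets.

- $\mathsf A$ has actions $i\in\{1,-1,0\}$.
- $\mathsf S_1,\dots,\mathsf S_{k+1}$ form a chain with actions *stop* and *go*. Stopping at $\mathsf S_h$ selects cell $c=h$. Never stopping selects $c=k+2$.

Player 2 has the following infosets.

- $\mathsf B$ has actions $j\in\{1,-1,0\}$.
- $\mathsf G$ has actions *out* and *in*, where *in* leads to the tree $\mathcal Z$.
- $\mathsf C$ has actions *pass* and *pay*.

Chance picks one of the four pairings below uniformly. Each player learns only where its own play starts, and sees no move of the opponent. Let $u^c$ be the expected payoff in $\mathcal Z$ under $g^c$ when every node plays uniformly.

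| Pairing | Payoff to Player 1 |
|---|---|
| $(\mathsf A,\mathsf B)$ | $i(j+\varepsilon)-3\mu\,1\{i=0\}+3\mu\,1\{j=0\}$ |
| $(\mathsf S_1,\mathsf B)$ | $\sum_{h<c}\varepsilon^h(j+\varepsilon-\tau_h)$ |
| $(\mathsf S_1,\mathsf G)$ | $0$ after *out*, and $-g^c(z)$ at leaf $z$ |
| $(\mathsf S_1,\mathsf C)$ | $0$ after *pass*, and $2+u^c$ after *pay* |

The game has perfect recall. We divide all payoffs by $3$ to place them in $[-1,1]$. By (P1), this factor and the chance probability $1/4$ can be ignored until the last step.

**The geometric signal.** Let $p_t$ and $q_t$ be the mean actions at $\mathsf A$ and $\mathsf B$ in $x_t$ and $y_t$. Set $f_t=q_t+\varepsilon$. Up to shifts, both infosets observe utilities of the form $(\phi_t,-\phi_t,-3\mu)$. At $\mathsf A$ we have $\phi_t=f_t$. At $\mathsf B$ we have $\phi_t=-p_{t+1}+O(\varepsilon)$, whatever the chain plays. We claim that
$$f_t=(-1)^{t-1}\Theta(\varepsilon\mu^{2-2t})\qquad\text{for }t\le T. \tag{5}$$

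This holds for $f_1=\varepsilon$. Suppose it holds up to round $t$, so that $f_t=O(\mu^3)$. Lemma 11 in the appendix, applied at $\mathsf A$, gives $p_{s+1}=\Theta(\mu^{-1})f_s$ for $s\le t$. The signal at $\mathsf B$ is thus $-\Theta(\mu^{-1})f_s=O(\mu^2)$. Applying Lemma 11 at $\mathsf B$ gives $q_{t+1}=-\Theta(\mu^{-2})f_t$, which proves (5).

**The chain selects $g_t$.** We show by induction on $t$ that, against $y_t$, the last two pairings together give Player 1 a payoff that does not depend on $c$. For $t=1$ this payoff is $-u^c/2+(2+u^c)/2=1$.

Suppose the claim holds up to round $t$. In each round $s\le t$, the advantage of *go* over *stop* at $\mathsf S_h$ is then
$$\varepsilon^h\big(f_s-\tau_h+O(\varepsilon\mu)\big)=\varepsilon^h(f_s-\tau_h)(1+O(\mu)).$$
The error comes from the later infosets of the chain. The equality holds because $|f_s|$ and $|\tau_h|$ have different orders in $\mu$, and $|f_s|$ is at least of order $\varepsilon$. There are two cases.

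- If $|f_s|<|\tau_h|$, the advantage has had the same sign since round 1.
- If $|f_s|>|\tau_h|$, all earlier advantages are $O(\mu)$ times the current one.

Lemma 12 covers both cases. It shows that $x_{s+1}$ selects the cell containing $f_s$, namely $c(s)$, with probability $1-O(\mu)$.

Player 2 updates against $x_{s+1}$, so $\mathcal Z$ receives the leaf payoffs $g_s+O(\mu)$ for all $s\le t$. By (P2), play in $\mathcal Z$ is jointly continuous in the schedule and the payoffs near the given sequence. Since $\mathcal S$ is compact, for small $\mu$ the expected payoff in $\mathcal Z$ is negative in all these rounds.

Thus *in* has always been strictly worse than *out*, and *pay* is always strictly worse than *pass*. By (P3), $y_{t+1}$ plays *out* and *pass*. This completes the induction.

**The gap.** Against $\bar x$, a leaf $z$ is worth $\sum_tw_tg_t(z)+O(\mu)$ to Player 2. Let $V$ be the largest of these values. We may assume $V\ge0$, since the gap is nonnegative. The strategy $\bar y$ plays *in* with probability $w_1/2\le1/2$, so it earns at most $V/2$ in the third pairing. Entering and moving to the best leaf earns $V$ and leaves the other pairings unchanged. Restoring the factor $1/12$ gives $\mathrm{Gap}(\bar x,\bar y)\ge V/24$.

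Finally, $\mathsf A,\mathsf B,\mathsf G,\mathsf C$ contribute at most $4$ to $\Lambda$, and the chain contributes $O(\varepsilon)$. ∎

## 4 The Duality Gap Bound Is Tight

We now apply Theorem 4 to a sequence of period two. Such a sequence has no change rounds, so it needs only five extra infosets.

**Theorem 6.** *There is a universal constant $c_0>0$ with the following property. Let $T\ge2$, $N\ge6$, $n\ge4$ and $H\ge1$. Let $\mathcal S$ be a compact set of schedules. Suppose each of them satisfies $\max_{t\le T}H_t\le H$, and has either all $a_t\ge1/2$ or all $a_t\le1/2$. Then there is one game, with at most $N$ infosets and at most $n$ actions per infoset, in which*
$$\mathrm{Gap}(\bar x,\bar y)\ge c_0\min\{1,N\sqrt{n/H}\}$$
*for every schedule in $\mathcal S$ and all weights.*

**Remark 7.** Take $H=T$ and let $\mathcal S$ contain all schedules with $a_t\ge1/2$. A rule that chooses $\alpha_t\ge0$, $\beta_t$ and $\gamma_t$ during the run, as in Xu et al. (2024), ends up using some member of $\mathcal S$. No such rule improves on $N\sqrt{n/T}$ in the worst case.

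The proof rests on a lemma about one node. It says that alternating noise can hide an action with advantage of order $\sqrt{n/H}$. For an integer $1\le m\le H$, set
$$\lambda=\frac1{400\sqrt H},\qquad\delta=\frac{\lambda\sqrt m}2.$$

**Lemma 8.** *Run (1) with a schedule as in Theorem 6 on $3m+1$ actions, all with utilities at least $-3$. Suppose that in round $t$:*

- *$m$ noise actions have utility $-\lambda+(-1)^t$, and another $m$ have utility $-\lambda-(-1)^t$;*
- *$m$ dummy actions have the smallest utility, which is at most $-2$;*
- *one hidden action has utility $v_t\le\delta$.*

*Then $\ell_t:=-\langle g_t,\sigma_t\rangle$ is positive for every $t\le T$.*

*Proof.* By (P3), the dummy actions are not played after round 1. Let $P_t$ and $M_t$ be the entries of $Q_t$ for the noise actions that received $+1$ and $-1$ in round $t$. Let $Z_t$ be the regret of an imaginary action with utility $-\lambda$. Starting from zero,
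$$\begin{aligned}
P_t&=\psi_{t-1}(M_{t-1})+\ell_t-\lambda+1,\\
M_t&=\psi_{t-1}(P_{t-1})+\ell_t-\lambda-1,\\
Z_t&=\psi_{t-1}(Z_{t-1})+\ell_t-\lambda.
\end{aligned}$$
Write $D_t=P_t-M_t$. Since each $\psi_t$ is non-decreasing and $1$-Lipschitz, induction gives
$$Z_t-1\le M_t\le Z_t\le P_t\le Z_t+1,\qquad D_{t-1}+D_t\ge2. \tag{6}$$

We prove by induction that $\ell_t>0$ and $Y_t:=Z_t-2\lambda H_t\ge0$. In round 1, we have $\ell_1\ge(2m-\delta)/(3m+1)\ge1/4$ and $Y_1=\ell_1-3\lambda>0$. Suppose both claims hold up to round $t<T$.

Let $E_t$ be the entry of $Q_t$ for the hidden action. Comparing its recursion with that of $Z_t\ge0$ gives
$$E_t\le Z_t+(\lambda+\delta)H_t\le\Big(\frac32+\frac{\sqrt m}4\Big)Z_t<2\sqrt m\,P_t.$$
Hence $v_{t+1}E_t^+<\lambda mP_t$. The noise changes sign in round $t+1$, so
$$\ell_{t+1}=\frac{m(P_t-M_t^+)+\lambda m(P_t+M_t^+)-v_{t+1}E_t^+}{m(P_t+M_t^+)+E_t^+}>\frac{P_t-M_t^+}{4P_t}\ge\frac{D_t}{8(Z_t+1)}. \tag{7}$$
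The last step uses $P_t-M_t^+=\min\{P_t,D_t\}$ and (6). In particular, $\ell_{t+1}>0$.

It remains to show that $Y_{t+1}=a_tY_t+\ell_{t+1}-3\lambda$ is nonnegative. First suppose that all $a_s\ge1/2$.

- If $t=1$, then $Y_2\ge1/8-9\lambda/2>0$.
- If $t\ge2$ and $\max\{Z_{t-1},Z_t\}\ge\sqrt H$, then $Z_{t+1}\ge\sqrt H/4-2\lambda\ge2\lambda H$.
- Otherwise, (6) and (7) give $\ell_t+\ell_{t+1}\ge1/(8\sqrt H)$. Therefore $Y_{t+1}\ge(\ell_t+\ell_{t+1})/2-6\lambda>0$.

Now suppose that all $a_s\le1/2$. Since $\ell_s\le3$, we have $Z_t\le6$. Moreover $D_1=2$, and for $t\ge2$ the bound $0\le P_{t-1}\le Z_{t-1}+1$ gives $M_t\le Z_t+a_{t-1}-1$. Thus $D_t\ge1/2$, and (7) yields $\ell_{t+1}>1/112>3\lambda$. ∎

**Proof of Theorem 6.** Let
$$m=\min\{\lfloor(n-1)/3\rfloor,\lfloor H\rfloor\},\qquad d=\min\{N-5,\lfloor1/\delta\rfloor\}.$$
Let $\mathcal Z$ be a chain of $d$ nodes, each with the actions of Lemma 8. At node $j$:

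- the noise actions end the game with payoffs $(j-1)\delta-\lambda\pm(-1)^t$;
- the dummy actions end the game with payoff $-2$;
- the hidden action leads to node $j+1$, or pays $d\delta$ when $j=d$.

All payoffs lie in $[-2,2]$.

We claim that the expected payoff from node $j$ is below $(j-1)\delta$ in every round. Proceed downward from $j=d$. The hidden action at node $j$ is worth at most $j\delta$, by definition for $j=d$ and by induction otherwise. After subtracting $(j-1)\delta$, the utilities at node $j$ satisfy Lemma 8. This proves the claim.

The case $j=1$ shows that the sequence, divided by $2$, is losing. It has no change rounds, and its last leaf always pays $d\delta/2$. Theorem 4 gives a game with $d+5\le N$ infosets and gap at least $d\delta/50$. By the choice of $m$ and $d$, this is at least a universal constant times $\min\{1,N\sqrt{n/H}\}$. ∎

## 5 When Does DCFR Fail? A $2\times2$ Example

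It remains to show that (2) is necessary. When it fails, the average strategy forgets the past faster than the negative regrets do. An action can then be profitable against the average strategy while its regret keeps it from being played.

**Theorem 9.** *Suppose that $\beta=1$ and $\gamma>1$, or that $\beta>1$ and $\gamma>0$. Then $\liminf_{T\to\infty}\mathcal E_T(2,2)>0$ for every $\alpha$.*

*Proof.* Define $B_t$ as in Remark 3. If $\beta=1$, then $B_t=t$. If $\beta>1$, then $B_t$ has a finite positive limit. In both cases $B_t=(C+o(1))t^\nu$ with $C>0$, $\nu\in\{0,1\}$ and $\nu<\gamma$.

**Setup.** Let $T\ge3$. For $\epsilon\in[0,1/2]$, consider the payoff matrix
$$\begin{pmatrix}0&1\\ \epsilon&\epsilon-1\end{pmatrix}.$$
We first study the run in which Player 2 is forced to play column 1 from round 2 on. Let $p_t$ be the probability of row 2 in $x_t$. Player 1 has $Q_1=\frac{1-\epsilon}2(1,-1)$, and $r_t=(-\epsilon p_t,\epsilon(1-p_t))$ for $t\ge2$. Hence $p_2=0$, and $p_t$ is non-decreasing for $t\ge2$. By (P2), it is also continuous in $\epsilon$.

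Player 2's advantage of column 2 against $x_{t+1}$ is $h_t=2p_{t+1}-1$. Define
$$\Phi_t=\frac12+\sum_{s\le t}B_sh_s.$$
For $\epsilon=0$, we have $h_t=-1$ throughout, so $\Phi_T<0$. For $\epsilon=1/2$, we have $p_3\ge1/2$ and $p_4=1$, so $\Phi_T>0$. Fix $\epsilon$ with $\Phi_T=0$.

Since $\Phi_1=-1/2$ and $h_t$ is non-decreasing, $\Phi_t\le0$ for all $t\le T$. By induction, Player 2's regret for column 2 is $\Phi_t/B_t\le0$, while its regret for column 1 is positive. The forced run is therefore the actual run of DCFR.

**Gap Analysis.** From $\Phi_T=0$ and $|h_t|\le1$, we obtain
$$\sum_{t\le T}t^\nu h_t=o(T^{\nu+1}). \tag{8}$$
Let $t_1\le t_2\le T$ be the first rounds with $h_t\ge-1/2$ and with $h_t\ge0$. Player 1's regrets satisfy $Q_{t_1}^+(1)\le3Q_{t_1}^+(2)\le3\epsilon t_1$. In each later round, $Q_t^+(1)$ falls by at least $\epsilon/4$ until it reaches zero. Hence $h_t=1$ for $t\ge13t_1$. For large $T$, (8) then forces $13t_1\ge T/4$.

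Using (8) again,
$$\sum_{t\le T}t^\gamma h_t=\sum_{t\le T}t^\nu\big(t^{\gamma-\nu}-t_2^{\gamma-\nu}\big)h_t+o(T^{\gamma+1}).$$
Every summand on the right is nonnegative. Those with $t<t_1$ total at least
$$\frac12\sum_{t<t_1}t^\nu\big(t_1^{\gamma-\nu}-t^{\gamma-\nu}\big)=\Omega(T^{\gamma+1}).$$
Thus $\sum_tw_th_t=\Omega(1)$. The strategy $\bar y$ puts mass at least $1/2$ on column 1. Deviating to column 2 shows that $\mathrm{Gap}(\bar x,\bar y)\ge\frac12\sum_tw_th_t$. ∎

Together, the results above give the full characterization.

**Corollary 10.** *Let $T\ge2$, $N\ge6$ and $n\ge4$. If $(\alpha,\beta,\gamma)$ is admissible, then*
$$\mathcal E_T(N,n)=\Theta\Big(\min\Big\{1,\ N\sqrt{n/T^{\min\{\alpha,1\}}}\Big\}\Big),$$
*with constants depending only on $\beta$ and $\gamma$. Otherwise, $\liminf_{T\to\infty}\mathcal E_T(N,n)>0$.*

*Proof.* The upper bound follows from Corollary 2 and $\mathrm{Gap}\le2$. For $\alpha>0$ we have $a_t\ge1/2$, and Theorem 6 applies with $H=2T^\rho$. For $\alpha\le0$ we have $a_t\le1/2$, and it applies with $H=2$. Theorem 9 covers the exponents that violate (2). ∎

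## 6 Conclusion and Future Works

We determined the worst-case gap of alternating DCFR for all of its exponents. The value $1$ is the threshold for both regret discounts. Taking $\alpha<1$ slows the rate. With quadratic averaging, every $\beta<1$ is safe and no $\beta\ge1$ is. The safe range includes positive values of $\beta$, which Brown and Sandholm (2019) consider because they permit pruning. For Adam, Q. Nguyen (2026) showed that the best discount can depend on whether the adversary is oblivious. For CFR, Corollary 5 shows that self-play and an oblivious adversary have the same worst case, up to constants, under every schedule.

Our lower bounds concern guarantees that hold uniformly over games of a given size. The hard games depend on $T$, and those of Section 3 contain extremely small payoffs. We do not determine the asymptotic behavior on each fixed game. In particular, we leave open whether vanilla CFR with linear averaging can fail to converge on a single fixed game.

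## References

- K. Ahn, Z. Zhang, Y. Kook, Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. ICML, 2024.
- N. Brown, T. Sandholm. Solving imperfect-information games via discounted regret minimization. AAAI, 2019.
- N. Burch. *Time and Space: Why Imperfect Information Games are Hard*. PhD thesis, University of Alberta, 2018.
- N. Burch, M. Moravčík, M. Schmid. Revisiting CFR$^+$ and alternating updates. JAIR, 2019.
- G. Farina, C. Kroer, T. Sandholm. Online convex optimization for sequential decision processes and extensive-form games. AAAI, 2019a.
- G. Farina, C. Kroer, T. Sandholm. Optimistic regret minimization for extensive-form games via dilated distance-generating functions. NeurIPS, 2019b.
- G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo. Regret matching$^+$: (In)stability and fast convergence in games. NeurIPS, 2023.
- M. Lanctot, K. Waugh, M. Zinkevich, M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NeurIPS, 2009.
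- B. Li, L. Huang. Why alternation speeds up counterfactual regret minimization? arXiv:2610.21970, 2026.
- A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
- Q. Nguyen. How to set $\beta_1,\beta_2$ in Adam: An online learning perspective. ALT, 2026. arXiv:2510.03478.
- F. Orabona, D. Pál. Scale-free online learning. Theoretical Computer Science, 2018.
- O. Tammelin, N. Burch, M. Johanson, M. Bowling. Solving heads-up limit Texas hold'em. IJCAI, 2015.
- H. Xu, K. Li, H. Fu, Q. Fu, J. Xing, J. Cheng. Dynamic discounted counterfactual regret minimization. ICLR, 2024.
- N. Zhang, S. McAleer, T. Sandholm. Faster game solving via hyperparameter schedules. AAAI, 2026.
- M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

## Appendix A. Technical Lemmas

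Both lemmas use the asymptotic conventions of Section 3.1.

**Lemma 11.** *Run (1) on actions $\{1,-1,0\}$ with utilities $(\phi_s,-\phi_s,-3\mu)$. Suppose that $\phi_t=O(\mu^2)$, and that $\phi_s=O(\mu)|\phi_t|$ for all $s<t$. Let $\pi_t=a_1\cdots a_{t-1}$. Then the mean action in round $t+1$ is $(1+O(\mu))\,\phi_t/(\pi_t\mu)$.*

*Proof.* We have $r_1=(\mu+\phi_1,\mu-\phi_1,-2\mu)$. By (P3), action $0$ is not played again, so $r_s(\pm1)=O(\mu^2)$ for $2\le s\le t$. By induction, $Q_s(\pm1)=\pi_s\mu+O(\mu^2)>0$. Both entries are therefore always discounted by $a_s$, and
$$Q_t(1)-Q_t(-1)=2\sum_{s\le t}\frac{\pi_t}{\pi_s}\phi_s=2\phi_t(1+O(\mu)).$$
Divide by $Q_t(1)+Q_t(-1)=2\pi_t\mu(1+O(\mu))$. ∎

**Lemma 12.** *Run (1) on two actions whose utilities differ by $e_s\ne0$ in round $s$. Suppose that $e_1,\dots,e_t$ have the same sign, or that $e_s=O(\mu)|e_t|$ for all $s<t$. Then $\sigma_{t+1}$ puts mass $1-O(\mu)$ on the action that was better in round $t$.*

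*Proof.* The first case is (P3). In the second case, let $\theta$ be the mass of $\sigma_t$ on the better action. The entries of $Q_t$ for the better and the worse action are
$$(1-\theta+O(\mu))|e_t|\qquad\text{and}\qquad(-\theta+O(\mu))|e_t|.$$
If $\theta\ge1/2$, the second entry is negative, and the better action gets mass $1$ by (P2). If $\theta<1/2$, the first entry is at least $|e_t|/3$ and the second is at most $O(\mu)|e_t|$. ∎
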